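# Exact Stable Conditions for Single-Leader-Multiple-Followers Stackelberg Security Games with Hypergame Framework

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when the Stackelberg strategy of a defender facing several misinformed attackers is also its strategy in a hyper Nash equilibrium (HNE). The defender splits one divisible budget and gains linearly from protection. Each attacker's perceived utility for a target is continuous and strictly decreasing in the protection there. We show that the sufficient condition of Cheng, Chen, and Hong is false as stated, and replace it by a necessary and sufficient one. Every Stackelberg strategy becomes an HNE strategy after the attackers' resources are rescaled, and we find the exact worst-case factor. Rescaling is unnecessary for all utilities of the defender exactly when the attackers share a minimax strategy or each has a strictly dominant target. In every other case, the required factor is unbounded over the defender's utilities. For affine utilities, deciding whether some Stackelberg equilibrium is itself an HNE is coNP-complete. We also give a sharp threshold for additive deception that draws all attackers to one target.

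## I. Introduction

Security games model a defender who spreads a limited resource over targets threatened by attackers. In the Stackelberg version, the defender leads and the attackers respond. If the attackers misjudge their utilities, the outcome is a misperception strong Stackelberg equilibrium (MSSE). If the defender chooses how they misjudge them, it is a deception strong Stackelberg equilibrium (DSSE).

A commitment that makes no sense in the attackers' subjective game may alert them to their error. Cheng, Chen, and Hong [1] therefore studied single-leader-multiple-followers (SLMF) games as hypergames, and asked when an MSSE is a hyper Nash equilibrium (HNE) [2]. Their main result [1, Theorem 2] asserts that this holds whenever a linear system, denoted SOL, is solvable.

We show that this assertion fails, even if one asks only that the leader's strategy belong to some HNE. Our purpose is to replace it by an exact answer and to measure how far from stability a commitment can be.

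**Related Works:** The closest valid result is due to Korzhyk et al. [3]. Against one attacker with one resource, they proved that every strong Stackelberg strategy is a Nash strategy, provided that subsets of schedules are schedules. They also gave counterexamples when the attacker has several resources. The condition of [1] was carried over to Bayesian hypergames in [4, Theorem 1], and our Example 1 applies to that statement too. Related coincidence questions have been studied for three-party games [5], [6] and for intrusion detection [7]. A generic dichotomy for another notion of stability, robustness to tie-breaking, appears in [8].

For many attacker types, Li, Conitzer, and Korzhyk [9] proved that Stackelberg strategies are NP-hard to compute, and studied the computation and interchangeability of Nash equilibria. Conitzer [10] reports a recent result on generic interchangeability. Our comparison of equilibria in Lemma 3 and Appendix D belongs to this line and to the theory of assignment markets [11]. We claim no novelty for that tool.

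**Contributions:** Under Assumptions 1 and 2 below, we obtain the following.

- We give a necessary and sufficient condition for an MSSE strategy to be an HNE strategy, and the exact worst-case factor by which it can fail (Theorem 2). This extends the theorem of [3] to any number of different followers.
- We classify the perceptions under which stability holds for every utility of the leader. For all other perceptions, no constant factor suffices (Theorem 3).
- For the stronger requirement in [1], that the whole profile be an HNE, we prove that it generically forces the leader to protect a single target (Theorem 1). For affine utilities, deciding whether some MSSE meets it is coNP-complete (Theorem 5).
- We give a sharp threshold for additive deception when all followers attack one target (Theorem 4), and a tight bound on the distance between MSSE and HNE strategies (Theorem 6).

Section II sets up the model and Section III analyzes its equilibria. Sections IV and V treat stability and robustness. Section VI gives extremal examples and Section VII concludes. Table I lists the main notation.

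**Table I. Important notations**

| Notation | Description |
|---|---|
| $\mathbf P,\ T$ | Sets of $n$ followers and $K$ targets |
| $R_l,\ R_i$ | Resources of the leader and of follower $i$ |
| $d_k,\ c_k$ | Leader's stake in target $k$, and $1/d_k$ |
| $R(I),\ c(A),\ Y(A)$ | Sums over the indicated set |
| $S(x)$ | Targets with $x^k>0$ |
| $\Gamma_i(x)$ | Attack set of follower $i$ |
| $\hat x_i$ | Minimax strategy against follower $i$ |
| $e_k$ | $k$th unit vector |

## II. Security Game and Hypergame

In this section, we recall the model of [1] and allow nonlinear perceptions.

### A. SLMF Stackelberg Security Game

Fix positive resources $R_l,R_1,\dots,R_n$. The leader chooses $x\in\Omega_l=\{x\in\mathbb R_+^K:\sum_kx^k=R_l\}$, and follower $i$ chooses $y_i\in\mathbb R_+^K$ with $\sum_ky_i^k=R_i$. With $Y^k=\sum_iy_i^k$, the leader receives
$$U_l(x,\boldsymbol y)=\sum_kY^k(u_k+d_kx^k).$$
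In the notation of [1], $u_k=R_lU_l^u(t_k)$ and $d_k=U_l^c(t_k)-U_l^u(t_k)$. We call $d_k$ the *stake* in target $k$.

### B. Misperception and Deception

Under an observation $\theta\in\Theta$, follower $i$ maximizes $\sum_ky_i^kg_i^k(x^k,\theta)$. The model of [1] is the *affine* case
$$g_i^k(s,\theta)=a_{ik}(\theta)-b_{ik}(\theta)s,$$
with $a_{ik}=R_lU_i^u(\theta,t_k)$ and slopes $b_{ik}=U_i^u(\theta,t_k)-U_i^c(\theta,t_k)$. The following assumptions hold throughout, and are implied by those of [1, Theorems 2 and 3].

**Assumption 1.** $d_k>0$ for all $k$.

**Assumption 2.** $\Theta$ is nonempty and compact. Each $g_i^k$ is continuous on $[0,R_l]\times\Theta$ and strictly decreasing in its first argument.

We omit $\theta$ when it is fixed. Put $E_i(x)=\max_kg_i^k(x^k)$, and let the *attack set* $\Gamma_i(x)$ consist of the maximizers. Then $\boldsymbol y$ is a best response, written $\boldsymbol y\in\mathbf{BR}(x,\theta)$, exactly when each $y_i$ is supported on $\Gamma_i(x)$.

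Target $k$ is *dominant* for follower $i$ if $k\in\Gamma_i(x)$ for all $x$. It is *strictly dominant* if $\Gamma_i(x)=\{k\}$ for all $x$. By monotonicity, both properties need only be checked at $x=R_le_k$.

**Definition 1.** For fixed $\theta'$, an MSSE is a pair $(x,\boldsymbol y)$ maximizing $U_l$ subject to $\boldsymbol y\in\mathbf{BR}(x,\theta')$. A DSSE is a triple maximizing $U_l$ over $\mathcal F=\{(x,\boldsymbol y,\theta):\theta\in\Theta,\ \boldsymbol y\in\mathbf{BR}(x,\theta)\}$.

Both exist by compactness. A DSSE is an MSSE under its own observation, so our results on MSSE apply to it.

### C. Hypergame

In the hypergame of [1], the leader knows the observation $\theta'$, and the followers take it to be true.

**Definition 2.** A pair $(x,\boldsymbol y)$ is an HNE if $\boldsymbol y\in\mathbf{BR}(x,\theta')$ and $x$ maximizes $U_l(\cdot,\boldsymbol y)$. We call $x$ an *HNE strategy* if it belongs to some HNE, and define an *MSSE strategy* likewise.

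An HNE exists because the strategy sets are compact and convex, and each utility is continuous and affine in its owner's strategy [12]. Given $\boldsymbol y\in\mathbf{BR}(x,\theta')$, the pair is an HNE exactly when, for some $\lambda>0$,
$$Y^k\le\lambda c_k\ \text{ for all }k,\qquad Y^k=\lambda c_k\ \text{ for }k\in S(x).\tag{1}$$
Thus the set of HNE does not depend on $u$.

**Remark 1.** One may ask whether an MSSE is an HNE, as in [1], or whether an MSSE strategy is an HNE strategy, as in [3]. The second property means that the observed protection is an equilibrium strategy of the followers' subjective game. We treat both.

## III. Equilibrium Analysis

In this section, we establish three lemmas and then examine the condition of [1]. The first lemma says that the leader protects only threatened targets. Shifting unused protection is an idea from [3], and ordering the increments lets it work for different followers at once.

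**Lemma 1.** *If $x$ is an MSSE strategy or an HNE strategy, then $S(x)\subseteq G:=\bigcup_i\Gamma_i(x)$.*

**Proof:** For an HNE this follows from (1). Let $(x,\boldsymbol y)$ be an MSSE and suppose that $j\in S(x)\setminus G$. List $G$ as $k_1,\dots,k_p$ in nonincreasing order of $u_k+d_kx^k$, and let $k(i)$ be the first element of $\Gamma_i(x)$. Then
$$U_l(x,\boldsymbol y)\le\sum_iR_i\big(u_{k(i)}+d_{k(i)}x^{k(i)}\big).$$

Choose small positive numbers $\varepsilon_p,\varepsilon_{p-1},\dots,\varepsilon_1$, in this order, so that for all $i$ and all $s<r$,
$$g_i^{k_s}(x^{k_s})-g_i^{k_s}(x^{k_s}+\varepsilon_s)<g_i^{k_r}(x^{k_r})-g_i^{k_r}(x^{k_r}+\varepsilon_r).$$
Assumption 2 makes this possible. Move $\varepsilon_s$ from target $j$ to target $k_s$ for each $s$.

Target $k(i)$ remains best within $\Gamma_i(x)$. By continuity, it also remains better than the targets outside $\Gamma_i(x)$. If each follower $i$ now attacks $k(i)$, the leader receives strictly more, a contradiction. $\square$

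**Lemma 2.** *For each $i$, exactly one $\hat x_i\in\Omega_l$ satisfies $S(\hat x_i)\subseteq\Gamma_i(\hat x_i)$. It is the unique minimizer of $E_i$. Moreover, $k\in\Gamma_i(x)$ implies $x^k\le\hat x_i^k$.*

**Proof:** An HNE strategy of the game with follower $i$ alone has the stated property. Let $\hat x_i$ be any strategy with this property, and let $x\ne\hat x_i$. Some $m$ has $x^m<\hat x_i^m$, so
$$E_i(x)\ge g_i^m(x^m)>g_i^m(\hat x_i^m)=E_i(\hat x_i).$$
This proves both uniqueness claims. For $k\in\Gamma_i(x)$, we have $g_i^k(x^k)=E_i(x)\ge E_i(\hat x_i)\ge g_i^k(\hat x_i^k)$, which gives the last claim. $\square$

We call $\hat x_i$ the *minimax strategy* against follower $i$, following [3]. For $A\subseteq T$, define the followers confined to $A$ and those willing to attack $A$:
$$C_x(A)=\{i:\Gamma_i(x)\subseteq A\},\qquad N_x(A)=\{i:\Gamma_i(x)\cap A\neq\emptyset\}.$$

**Lemma 3.** *For $x\neq\tilde x$ in $\Omega_l$, put $A=\{k:x^k>\tilde x^k\}$, $B=\{k:x^k<\tilde x^k\}$, $I=N_x(A)$, and $J=N_{\tilde x}(B)$.*

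*1) $I\subseteq C_{\tilde x}(A)$ and $J\subseteq C_x(B)$.*

*2) If $x$ and $\tilde x$ are HNE strategies for stakes $d$ and $\tilde d$, respectively, then $I$ and $J$ are nonempty and*
$$\frac{c(A)}{c(B)}\le\frac{R(I)}{R(J)}\le\frac{\tilde c(A)}{\tilde c(B)}.$$

**Proof:** For $k\in\Gamma_i(x)\cap A$ and $m\notin A$,
$$g_i^k(\tilde x^k)>g_i^k(x^k)\ge g_i^m(x^m)\ge g_i^m(\tilde x^m).$$
This and its symmetric counterpart give 1). Since $A\subseteq S(x)$ and $B\subseteq S(\tilde x)$, condition (1) gives
$$\begin{aligned}\lambda c(A)&=Y(A)\le R(I)\le\tilde Y(A)\le\tilde\lambda\tilde c(A),\\ \tilde\lambda\tilde c(B)&=\tilde Y(B)\le R(J)\le Y(B)\le\lambda c(B).\end{aligned}\tag{2}$$
Dividing proves 2). $\square$

In the affine case, $\mathrm{SOL}(\boldsymbol y,\theta')$ of [1] consists of the pairs $(\boldsymbol y',\lambda)$ such that $\lambda>0$, the followers' profile $\boldsymbol y'$ vanishes wherever $\boldsymbol y$ does, and
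$$\sum_ib_{ik}(y')_i^k=\lambda d_kY^k\quad\text{for all }k.$$
It is nonempty if all followers attack one target, or if all slopes and stakes equal one. In both cases we may take $\boldsymbol y'=\boldsymbol y$.

**Example 1.** Take $K=2$, unit resources, $u=(2,0)$, $d=(1,1)$, and $g_1^1(s)=g_1^2(s)=1-s$.

(a) Let $n=1$. The follower can attack target 1 only if $x^1\le\frac12$. The unique MSSE is $x=(\frac12,\frac12)$, $y_1=(1,0)$, and SOL is nonempty. The leader's only best response to $y_1$ is $(1,0)$, so this MSSE is not an HNE.

(b) Add two followers with $g_i^1(s)=2\tau-s$ and $g_i^2(s)=1-s$, where $\frac12<\tau\le1$. They are indifferent at $x^1=\tau$. The leader's best payoff is $3(2+x^1)$ when $x^1\le\frac12$, and at most 7 otherwise. Hence the unique MSSE has $x=(\frac12,\frac12)$ and all attacks on target 1, so SOL is again nonempty.

If $x^1<\tau$, then $Y^1\ge2>Y^2$ although $x^2>0$. If $x^1>\tau$, then $Y^1=0$ although $x^1>0$. Both contradict (1), so the only HNE strategy is $(\tau,1-\tau)$.

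Part (a) refutes [1, Theorem 2]. Step 3 of its proof treats a minimax strategy and an arbitrary best response to it as a saddle point. Part (b) shows that the statement remains false for strategies in place of profiles. The next theorem shows that the failure in (a) is typical.

**Theorem 1.** *Fix $\Theta$, the resources, and the perceived utilities. For Lebesgue-almost every $(u,d)$, the following holds in every DSSE $(x,\boldsymbol y,\theta^*)$, and hence in every MSSE when $\Theta=\{\theta'\}$. The quantity $d_kY^k$ has a unique maximizer $k^*$, and $(x,\boldsymbol y)$ is an HNE if and only if $x=R_le_{k^*}$. In that case, $k^*$ is dominant for some follower.*

**Proof:** The value $V(u,d)=\max_{\mathcal F}U_l$ is finite and convex, so it is differentiable almost everywhere. At a point of differentiability, every DSSE has $Y=\nabla_uV$.

Suppose that a follower splits its resource between two targets. A small transfer in either direction stays in $\mathcal F$, so by optimality it preserves $U_l$. It changes $Y$, a contradiction. Thus each $Y^k$ equals $R(I)$ for some $I\subseteq\mathbf P$.

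Discard the null set on which $d_kR(I)=d_mR(J)$ for some $k\ne m$ and nonempty $I,J$. Then $k^*$ is unique, and $R_le_{k^*}$ is the only best response to $\boldsymbol y$. If $x=R_le_{k^*}$, then $k^*$ is dominant for every follower that attacks it. $\square$

For instance, suppose that $K\ge2$ and that $U_i^c<U_i^u$ holds across all pairs of targets, as it almost surely does in the first random model of [1, Section VI]. No target is dominant, so almost surely no MSSE is an HNE. We therefore focus on the stability of the leader's strategy.

## IV. Stability Analysis

In this section, we give the exact condition, its worst case, and the classification.

### A. Stable Conditions

For an MSSE strategy $x$, define
$$\alpha(x)=\max_{\emptyset\ne A\subseteq T}\frac{R(C_x(A))}{c(A)},\qquad\beta(x)=\min_{\emptyset\ne B\subseteq S(x)}\frac{R(N_x(B))}{c(B)}.$$
Here $\alpha$ measures the attacks that cannot leave a set of targets, and $\beta$ measures the attacks available to justify the protection. Lemma 1 gives $\beta(x)>0$. Define the *instability factor* $\rho(x)=\max\{1,\alpha(x)/\beta(x)\}$, and put
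$$\rho^*=\max\left\{1,\ \Big(\frac{R(\mathbf P)}{\min_iR_i}-1\Big)\Big(\frac{c(T)}{\min_kc_k}-1\Big)\right\}.$$
Finally, let $\Gamma_i^*(x)$ be the set of maximizers of $u_k+d_kx^k$ over $\Gamma_i(x)$. The following theorem is proved in Appendix A.

**Theorem 2.** *Under Assumptions 1 and 2, let $x$ be an MSSE strategy.*

*1) $x$ is an HNE strategy if and only if $\alpha(x)\le\beta(x)$. Some $(x,\boldsymbol y)$ is both an MSSE and an HNE if and only if this inequality holds with each $\Gamma_i$ replaced by $\Gamma_i^*$.*

*2) For $\kappa\ge1$, the following are equivalent:*

- *$\rho(x)\le\kappa$;*
- *$x$ is an HNE strategy for some resources with $R_i\le R_i'\le\kappa R_i$;*
- *$x$ is an HNE strategy for some stakes with $d_k\le d_k'\le\kappa d_k$.*

*3) $\rho(x)\le\rho^*$. For $n,K\ge2$ and any positive resources, stakes, and slopes, there is an affine game with these data whose unique MSSE has nonempty SOL and satisfies $\rho(x)=\rho^*$.*

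Thus every MSSE strategy is a Nash strategy of the followers' subjective game if they overestimate the leader's stakes by suitable factors of at most $\rho^*$. This bound does not depend on the perceived utilities. By conclusion 3), assuming that SOL is nonempty does not lower it at all.

Given the attack sets, one linear program computes $\rho(x)$. It minimizes $\kappa$ over $(\boldsymbol y,\lambda,\kappa)$, subject to (1), $R_i\le\sum_ky_i^k\le\kappa R_i$, and $y_i\ge0$ supported on $\Gamma_i(x)$.

**Remark 2.** The qualitative statement extends to schedules. Let $\Omega_l\subset\mathbb R_+^K$ be compact, convex, and closed under lowering coordinates, with the $g_i^k$ defined on its coordinate ranges. Let $x$ be an MSSE strategy and $G=\bigcup_i\Gamma_i(x)$.

No $x'\in\Omega_l$ exceeds $x$ in every coordinate of $G$. Otherwise we could move slightly toward $x'$, lower the coordinates in $G$ to the values used in Lemma 1, and improve on $x$. By separation, $x$ maximizes $\langle v,\cdot\rangle$ over $\Omega_l$ for some nonzero $v\ge0$ supported on $G$.

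Take $Y^k\propto v_k/d_k$ with total $R(\mathbf P)$, and assign each $Y^k$ to a follower with $k\in\Gamma_i(x)$. Then $x$ is an HNE strategy after the total attacking resource is redistributed, with zero shares allowed. For $n=1$, this is the theorem of [3].

Next, we ask which perceptions guarantee stability whatever the leader's utility may be. The answer is proved in Appendix B.

**Theorem 3.** *Fix the resources and perceived utilities satisfying Assumption 2, and let $(u,d)$ range over $\mathbb R^K\times\mathbb R_{>0}^K$. The following are equivalent.*

*1) For every $(u,d)$, every MSSE strategy is an HNE strategy.*

*2) There is $\kappa<\infty$ such that, for every $(u,d)$, some MSSE strategy has $\rho(x)\le\kappa$.*

*3) Either $\hat x_1=\dots=\hat x_n$, or every follower has a strictly dominant target.*

Hence the worst instability factor over the leader's utilities is either 1 or $\infty$. The classification depends on neither the followers' resources nor their number. It can be tested from the $n$ minimax strategies without computing an MSSE.

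Deception can restore stability when the minimax strategies differ. Measure the *heterogeneity* of a family $g_i^k$ by
$$h=\max_{i,j,k,m,\;x\in\Omega_l}\Big[\big(g_i^k(x^k)-g_i^m(x^m)\big)-\big(g_j^k(x^k)-g_j^m(x^m)\big)\Big].$$
Taking $k\in\Gamma_i(x)$ in this definition shows that
$$m\in\textstyle\bigcup_j\Gamma_j(x)\ \Longrightarrow\ E_i(x)-g_i^m(x^m)\le h\quad\text{for all }i.\tag{3}$$
Consider the additive deception used in the experiments of [1]:
$$g_i^k(s,\theta)=g_i^k(s)+\theta_{ik},\qquad\Theta=[0,w]^{nK}.$$
Let $h$ be the heterogeneity at $\theta=0$. The next result is proved in Appendix C.

**Theorem 4.** *Under additive deception, suppose that all followers attack only target $k$ in a DSSE $(x,\boldsymbol y,\theta)$. If $w\ge h$, there is $\theta^*$ such that $(x,\boldsymbol y,\theta^*)$ is a DSSE and $x$ is an HNE strategy under $\theta^*$. For every pair $0<w<h$, this conclusion fails in some affine game.*

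The stabilizing deception costs the leader nothing. Unlike [1, Theorem 3], the result does not require the attacked target to maximize $U_l^c$. Its conclusion concerns the leader's strategy, as Theorem 1 leads one to expect.

The test in Theorem 2 takes an MSSE strategy as input. The following result, proved in Appendix D, shows that no exact test from the game data alone runs in polynomial time unless $\mathrm P=\mathrm{NP}$.

**Theorem 5.** *For affine games with rational data and fixed $\theta'$, deciding whether some MSSE is an HNE is coNP-complete. Hardness holds when all $R_i$, $d_k$, and $b_{ik}$ equal one, so that SOL is nonempty for every $\boldsymbol y$. Hardness also holds with "every" in place of "some", and with strategies in place of profiles.*

### B. Typical Cases

*1) Players' perspective.* The two factors in $\rho^*$ are at least $n-1$ and $K-1$. Equality holds exactly for equal resources and equal stakes, respectively. Theorem 2 therefore gives the following.

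**Corollary 1.** *Fix the resources and stakes. Every MSSE strategy is an HNE strategy for all $u$ and all perceptions if and only if $n=1$, or $K=1$, or $n=K=2$ with $R_1=R_2$ and $d_1=d_2$. With equal resources and equal stakes, the worst instability factor is $\max\{1,(n-1)(K-1)\}$.*

*2) Targets' perspective.* The classification for whole profiles is narrower.

**Corollary 2.** *Fix the resources and perceptions. Some MSSE is an HNE for every $(u,d)$ if and only if every follower has a strictly dominant target. In that case, every MSSE is an HNE.*

**Proof:** With strictly dominant targets, $\boldsymbol y$ is constant and the two concepts coincide.

Conversely, suppose that some MSSE is always an HNE, but follower $i$ has no strictly dominant target. By Theorem 3, the followers share a minimax strategy $\hat x$. By Lemmas 1 and 2, it is the only MSSE strategy. If $\Gamma_i(\hat x)$ were a singleton, its element would be fully protected and hence strictly dominant. So some $m\in\Gamma_i(\hat x)$ has $\hat x\ne R_le_m$.

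Take $u_m$ and $d_m$ large. Every MSSE then has $Y^m\ge R_i$, and the leader's only best response to it is $R_le_m\neq\hat x$, a contradiction. $\square$

## V. Robustness Analysis

The first alternative in Theorem 3 is an exact equality, which a small misperception can destroy. In this section, we show that the resulting error in the leader's strategy is controlled. Put
$$\delta=\sum_k\max_i\hat x_i^k-R_l,$$
which vanishes exactly when the minimax strategies agree.

**Theorem 6.** *Under Assumptions 1 and 2, let $x$ be an MSSE strategy.*

*1) Every HNE strategy $\tilde x$ satisfies $\|x-\tilde x\|_1\le2\delta$, and the constant 2 is optimal.*

*2) If the perceived utilities have heterogeneity $h$, then $x$ is a best response to a profile in which each follower $i$ is within $hR_i$ of its optimal perceived utility.*

**Proof:** By Lemmas 1 and 2, both $x^k$ and $\tilde x^k$ are at most $\max_i\hat x_i^k$. Thus
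$$\|x-\tilde x\|_1=2\sum_k(x^k-\tilde x^k)^+\le2\sum_k\big(\max_i\hat x_i^k-\tilde x^k\big)=2\delta.$$
Example 1(b) has $\delta=\tau-\frac12$ and attains equality.

For 2), let $y_i^k=R_ic_k/c(S(x))$ on $S(x)$ and zero elsewhere. Then (1) holds, and Lemma 1 with (3) bounds each follower's loss. $\square$

## VI. Examples

In this section, we give exact constructions for the sharpness claims in Theorems 2 and 4.

### A. Worst Case for MSSE

**Example 2.** Let $n,K\ge2$, and fix the resources, stakes, and slopes. Relabel so that $R_1$ and $c_1$ are minimal. Put $a_{i1}=(R_l+1)b_{i1}$ for $i\ge2$, and let all other $a_{ik}$ be zero. Target 1 is then strictly dominant for every $i\ge2$. Also $\hat x_1^k\propto1/b_{1k}$, so $S(\hat x_1)=\Gamma_1(\hat x_1)=T$.

Put $u=Me_1$ with $MR_1>R(\mathbf P)R_l\max_kd_k$. Any outcome in which follower 1 avoids target 1 gives the leader less than $MR(\mathbf P)$. Hence all followers attack only target 1 in every MSSE, and the leader maximizes $x^1$ subject to $1\in\Gamma_1(x)$.

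By Lemma 2, this constraint gives $x^1\le\hat x_1^1$. Equality gives $E_1(x)=E_1(\hat x_1)$ and so $x=\hat x_1$. The MSSE is therefore unique, and SOL is nonempty. The sets $A=\{1\}$ and $B=T\setminus\{1\}$ give
$$\frac{\alpha(x)}{\beta(x)}\ge\frac{R(\mathbf P)-R_1}{c_1}\cdot\frac{c(T)-c_1}{R_1}=\rho^*.$$

### B. Threshold for DSSE

**Example 3.** Let $0<w<h$. Take $K=3$, $R_l=1$, $(R_1,R_2)=(1,3)$, unit stakes and slopes, and
$$u=(5,0,0),\qquad a_1=(0,w,w),\qquad a_2=(0,w,w-h).$$
The heterogeneity is $h$.

Under any deception, follower 1 can attack target 1 only if $x^1\le\min\{x^2,x^3\}$. At $x^\circ=(\frac13,\frac13,\frac13)$, the shift $(w,0,0)$ lets both followers attack target 1, and the leader receives $64/3$. If either follower avoids target 1, the leader receives at most 19. Thus every DSSE uses $x^\circ$, with all attacks on target 1.

At $x^\circ$, follower 2 strictly prefers target 2 to target 3 under every $\theta$, because $2w-h<w$. Hence $Y^3\le1$, whereas (1) requires $Y^3=4/3$. So $x^\circ$ is not an HNE strategy under any deception.

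## VII. Conclusions

We have replaced the stable condition of [1] by an exact one, found the worst-case instability factor, and classified the perceptions that are stable for all utilities of the leader. We have also determined the complexity of profile stability for affine games and the threshold for additive deception toward one target. These results concern a single divisible budget. For general schedules we have proved only the qualitative statement in Remark 2, and the classification there is left open.

## Appendix A: Proof of Theorem 2

We use the bipartite form of Hoffman's circulation theorem [13]. Let $\Gamma_i\subseteq T$ be nonempty, $0\le p_i\le\bar p_i$, and $0\le q_k\le\bar q_k$. There is a nonnegative matrix with row $i$ supported on $\Gamma_i$, row sums in $[p_i,\bar p_i]$, and column sums in $[q_k,\bar q_k]$ if and only if, for all $A,B\subseteq T$,
$$p(\{i:\Gamma_i\subseteq A\})\le\bar q(A),\qquad q(B)\le\bar p(\{i:\Gamma_i\cap B\ne\emptyset\}).$$
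We write $S$, $C$, and $N$ for $S(x)$, $C_x$, and $N_x$.

**Step 1: Rescaling resources.** Attack sets do not depend on resources. By (1), the second property in 2) asks for a matrix with row sums in $[R_i,\kappa R_i]$ and column sums at most $\lambda c_k$, with equality on $S$. By Hoffman's theorem, one exists exactly when $\alpha\le\lambda\le\kappa\beta$. Such a $\lambda$ exists exactly when $\rho(x)\le\kappa$.

Taking $\kappa=1$ gives the first assertion of 1). The pair $(x,\boldsymbol y)$ is an MSSE exactly when each $y_i$ is supported on $\Gamma_i^*(x)$. The same argument with these sets gives the second assertion.

**Step 2: Rescaling stakes.** The third property in 2) holds exactly when some $\boldsymbol y\in\mathbf{BR}(x,\theta')$ and $\lambda>0$ satisfy
$$Y^k\le\lambda c_k\ \text{ for all }k,\qquad Y^k\ge\lambda c_k/\kappa\ \text{ for }k\in S.$$
Necessity follows from (1) for $d'$. For sufficiency, take $d_k'=\lambda/Y^k$ on $S$ and $d_k'=d_k$ elsewhere. Hoffman's theorem again reduces these bounds to $\alpha\le\lambda\le\kappa\beta$.

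**Step 3: The worst case.** Suppose that $\alpha>\beta$, attained at $A$ and $B$ respectively. Put $\omega=R(C(A)\cap N(B))$. Since
$$C(A)\setminus N(B)\subseteq C(A\setminus B),\qquad N(B\setminus A)\subseteq N(B)\setminus C(A),$$
the definitions of $\alpha$ and $\beta$ give
$$\alpha c(A)-\omega\le\alpha c(A\setminus B),\qquad\beta c(B\setminus A)\le\beta c(B)-\omega.$$
Thus $\alpha c(A\cap B)\le\omega\le\beta c(A\cap B)$. It follows that $A\cap B=\emptyset$ and $\omega=0$.

So $C(A)$ and $N(B)$ are disjoint, and $N(B)$ is nonempty by Lemma 1. Therefore
$$\frac\alpha\beta=\frac{R(C(A))}{R(N(B))}\cdot\frac{c(B)}{c(A)}\le\Big(\frac{R(\mathbf P)}{R(N(B))}-1\Big)\Big(\frac{c(T)}{c(A)}-1\Big)\le\rho^*.$$
Example 2 attains this bound. $\square$

## Appendix B: Proof of Theorem 3

Assume 3). If all minimax strategies equal $\hat x$, Lemmas 1 and 2 show that every MSSE strategy and every HNE strategy is at most $\hat x$ in each coordinate. Each therefore equals $\hat x$. If all followers have strictly dominant targets, their response is constant and the two concepts coincide. Thus 3) implies 1), and 1) implies 2) with $\kappa=1$.

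Now assume 2). Step 1 finds strategies that are optimal for all $u$ simultaneously. Step 2 shows that they share their attack sets. Step 3 derives the two alternatives.

**Step 1.** Put $D=KR(\mathbf P)/\min_iR_i$. For an ordering $\pi$ of the targets, call $d$ *$\pi$-steep* if each stake exceeds $D$ times the next one in $\pi$.

We claim that all $\pi$-steep stakes have one and the same HNE strategy $x_\pi$. Otherwise, apply Lemma 3 to two distinct such strategies. If the last element of $A\cup B$ in $\pi$ lies in $A$, then
$$c(A)/c(B)>D/K\ge R(I)/R(J).$$
If it lies in $B$, then
$$\tilde c(A)/\tilde c(B)<K/D\le R(I)/R(J).$$
Both contradict the lemma. Let $X$ be the set of all $x_\pi$.

Suppose that consecutive stakes in $\pi$ have ratios exceeding $\kappa D$. Every $d'$ with $d\le d'\le\kappa d$ is then $\pi$-steep. By conclusion 2) of Theorem 2, the MSSE strategy supplied by our hypothesis must be $x_\pi$. Hence, for these $d$, all $u$, and all $x\in\Omega_l$,
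$$\sum_iR_i\max_{k\in\Gamma_i(x_\pi)}(u_k+d_kx_\pi^k)\ \ge\ \sum_iR_i\max_{k\in\Gamma_i(x)}(u_k+d_kx^k).\tag{4}$$

**Step 2.** In (4), let $u$ equal $M$ on a set $A$ and zero elsewhere, and let $M\to\infty$. This gives $R(N_{x_\pi}(A))\ge R(N_x(A))$. Thus $R(N_x(A))$ is the same for all $x\in X$, and so is
$$R(C_x(A))=R(\mathbf P)-R(N_x(T\setminus A)).$$
By inclusion–exclusion, $\mu(G)=R(\{i:\Gamma_i(x)=G\})$ is also independent of $x\in X$. So $\mathcal A=\{G:\mu(G)>0\}$ is the family of attack sets at every $x\in X$. It has two properties.

(a) *For $x,\tilde x\in X$, every member of $\mathcal A$ that meets $A=\{k:x^k>\tilde x^k\}$ is contained in $A$.* Indeed, Lemma 3 gives
$$R(N_x(A))\le R(C_{\tilde x}(A))=R(C_x(A)).$$
Since $C_x(A)\subseteq N_x(A)$ and all resources are positive, these two sets are equal.

(b) *If an initial segment $Z$ of $\pi$ contains some $G\in\mathcal A$, then $S(x_\pi)\subseteq Z$.* Indeed, in an HNE for $\pi$-steep stakes, some $k\in G$ has $Y^k\ge\min_iR_i/K$. For $m\notin Z$, this gives $d_kY^k>d_mR(\mathbf P)\ge d_mY^m$. So $m$ is unprotected by (1).

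In particular, each $G\in\mathcal A$ has some $x_G\in X$ with $S(x_G)\subseteq G$.

**Step 3.** If $X=\{x\}$, then $S(x)$ lies in every attack set at $x$. By Lemma 2, $x=\hat x_i$ for all $i$, which is the first alternative.

Otherwise, take distinct $x,\tilde x\in X$. The disjoint sets $A=\{k:x^k>\tilde x^k\}$ and $B=\{k:x^k<\tilde x^k\}$ are nonempty and consist of targets protected by $x$ and $\tilde x$, respectively. By Lemma 1 and (a), each contains a member of $\mathcal A$. Any $G\in\mathcal A$ either lies in $A$ or misses $A$. In both cases it is disjoint from some $H\in\mathcal A$.

Fix such $G$ and $H$, and choose $k\in S(x_G)$. Let $\pi$ begin with $k$, followed by the elements of $H$. By (b),
$$S(x_\pi)\subseteq\{k\}\cup H.$$
Apply (4) with $u=0$ and $x=x_G$, and let $d_k\to\infty$ with the other stakes fixed. This is allowed because $k$ comes first in $\pi$. The right side is at least $\mu(G)d_kx_G^k$ and so diverges. Hence $x_\pi^k>0$.

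Now $\{m:x_\pi^m>x_H^m\}$ contains $k$ and no other element of $G$. By (a), $G=\{k\}$, and therefore $x_G=R_le_k$.

Thus every member of $\mathcal A$ is a singleton $\{k\}$ with $R_le_k\in X$. The followers with $\Gamma_i(R_le_k)=\{k\}$ hold total resource $\mu(\{k\})$, and $k$ is strictly dominant for them. These groups are disjoint, and their resources sum to $R(\mathbf P)$. They include every follower, which is the second alternative. $\square$

## Appendix C: Proof of Theorem 4

Let $\theta^\circ_{ik}=w$ for all $i$, and let all other entries of $\theta^\circ$ be zero. Target $k$ remains a best response for every follower. So $(x,\boldsymbol y,\theta^\circ)$ is a DSSE, and $(x,\boldsymbol y)$ is an MSSE under $\theta^\circ$. Below, $E_i$ and $g_i^m$ refer to $\theta=0$.

Since $k$ is a best response under $\theta^\circ$, we have $E_i(x)-g_i^k(x^k)\le w$ for all $i$.

Let $m\in S(x)\setminus\{k\}$. By Lemma 1, $m$ is a best response under $\theta^\circ$ for some follower $j$. Since $\theta^\circ_{jm}=0$ and $\theta^\circ\ge0$, it is also a best response for $j$ under $\theta=0$. By (3), $E_i(x)-g_i^m(x^m)\le h\le w$ for all $i$.

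We may therefore define $\theta^*\in\Theta$ by
$$\theta^*_{im}=\begin{cases}E_i(x)-g_i^m(x^m),&m\in S(x)\cup\{k\},\\0,&\text{otherwise.}\end{cases}$$
Under $\theta^*$, every attack set contains $S(x)\cup\{k\}$. Hence $(x,\boldsymbol y,\theta^*)$ is feasible with the same payoff, and so is a DSSE. Also, $x$ is the common minimax strategy under $\theta^*$. It is therefore an HNE strategy by Theorem 3.

Example 3 proves the last assertion. $\square$

## Appendix D: Proof of Theorem 5

**Step 1: Membership.** For an HNE strategy $x$, let $W(x)$ be the largest value of $U_l(x,\boldsymbol y)$ over all HNE $(x,\boldsymbol y)$. By (1), it is the value of a linear program in $(\boldsymbol y,\lambda)$. We show that it does not depend on $x$.

Let $(x,\boldsymbol y)$ and $(\tilde x,\tilde{\boldsymbol y})$ be HNE with $x\ne\tilde x$, and use the notation of Lemma 3. Since $c=\tilde c$, (2) gives $\lambda=\tilde\lambda$ and equality throughout. Hence, in both profiles:

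- the followers in $I$ attack only $A$;
- the followers in $J$ attack only $B$;
- the remaining followers attack only $T_0=T\setminus(A\cup B)$;
- the total attack on each $k\in A\cup B$ is $\lambda c_k$.

As $x=\tilde x$ on $T_0$, each $\tilde y_i$ with $i\notin I\cup J$ is also a best response to $x$. Let $\boldsymbol y'$ agree with $\boldsymbol y$ on $I\cup J$ and with $\tilde{\boldsymbol y}$ elsewhere. Then $Y'=\tilde Y$, and $(x,\boldsymbol y')$ satisfies (1). Moreover,
$$U_l(x,\boldsymbol y')=\sum_k\tilde Y^ku_k+\lambda R_l=U_l(\tilde x,\tilde{\boldsymbol y}).$$
So $W$ is constant.

Consequently, no MSSE is an HNE exactly when some commitment and best response give more than $W$. A certificate consists of such a pair together with one HNE strategy. It is checked by linear programming.

Both parts can be chosen of polynomial size. For the first, take an MSSE with unsplit attacks, and an optimal vertex of the polytope of commitments inducing those attacks. For the second, take any HNE $(x,\boldsymbol y)$ and a vertex of
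$$\{x'\in\Omega_l:\ S(x')\subseteq S(x),\ \boldsymbol y\in\mathbf{BR}(x',\theta')\}.$$
The constraints of this polytope use only the input data, and all its points are HNE strategies.

**Step 2: Hardness.** We reduce from the complement of CLIQUE [14]. Given a graph with $\nu$ edges and an integer $q\ge2$ not exceeding its number of vertices, put
$$R_l=q,\qquad L=(\nu+2)\binom q2-1>\nu,\qquad M=q(\nu+2).$$
The targets are the vertices and two further targets, $0$ and $*$. All followers' resources, stakes, and slopes equal one. Let $u_*=M$, and let all other $u_k$ be zero. There are two kinds of followers:

- $L$ followers have $a_{i0}=0$;
- one follower for each edge has $a_{ik}=1$ at its endpoints and $a_{i*}=0$.

All other $a_{ik}$ equal $-q-1$, so those targets are never attacked by that follower.

Every best response has $Y^0=L>\nu\ge Y^k$ for $k\ne0$. Thus $x^\circ=qe_0$ is the only HNE strategy. Each best response to $x^\circ$ forms an HNE with it and gives the leader $Lq$.

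Suppose that there is a $q$-clique, and put one unit on each of its vertices. The followers for its edges may then attack $*$. The leader receives at least $M\binom q2=q(L+1)>Lq$, so $x^\circ$ is not an MSSE strategy.

Suppose that there is no $q$-clique, and let $s=q-x^0>0$. The set $Z$ of vertices with $x^k\ge1$ has $|Z|\le s\le q$. An edge follower can attack $*$ only if both its endpoints lie in $Z$. Considering $|Z|=q$ and $|Z|<q$ separately, the number of such edges is at most
$$|Z|\Big(\frac{q-1}2-\frac1q\Big)\le\frac{s(L-\nu-1)}M.$$
Apart from the reward $M$, each edge follower contributes at most $s$. The leader therefore receives at most
$$L(q-s)+s(L-\nu-1)+\nu s=Lq-s.$$
Hence $x^\circ$ is the only MSSE strategy, and every MSSE is an HNE.

All four properties in the theorem thus hold exactly when the graph has no $q$-clique. $\square$
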